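# Few Issues, Few Viewpoints: Approximate Strong Representation in Online Discussions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernreiter, Maly, Nardi and Woltran propose to summarize an online discussion by a few preferred extensions of its argumentation framework, chosen according to approval ballots. Their strongest fairness axiom cannot always be met, and their algorithms enumerate all extensions. We show that one parameter governs both obstacles: the number $D$ of *independent issues* in the framework.

For every $\varepsilon>0$ and any ballots of $n$ voters, there is a list of viewpoints such that every group of compatible voters has a single listed viewpoint representing all but at most $\varepsilon n$ of its members. The length of the list is bounded in terms of $D$ and $\varepsilon$ alone. Conversely, every framework has an electorate that needs $2^{D/2}$ viewpoints for $\varepsilon=1/20$. If attacks are symmetric or ballots are admissible, the worst-case length is $(1/\varepsilon)^{\Theta(D)}$ for small $\varepsilon$.

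For symmetric frameworks with a given bound $D$, a randomized algorithm finds the list in time $(1/\varepsilon)^{O(D)}\cdot\mathrm{poly}$. It also finds an outcome of at most $k\ge2$ viewpoints with exact justified representation in time $k^{O(D)}\cdot\mathrm{poly}$. For large fixed $k$, this dependence on $D$ is optimal under Gap-ETH.

## 1 Introduction

A platform such as *Polis* can collect thousands of comments and votes on one political question. Whoever acts on the discussion needs something far shorter: a list of coherent positions in which the participants recognize their own views. Bernreiter, Maly, Nardi and Woltran [8] made this task precise. The comments form an argumentation framework [11], each of $n$ voters approves some comments, and the outcome is a set of preferred extensions, called viewpoints.

Their work leaves two obstacles. The first concerns fairness. Ideally, a large group of compatible voters should find its *joint* position in the outcome. This axiom, strong justified representation (SJR), is not always satisfiable. Its weakening, justified representation (JR), only asks that one member of the group be represented. The second obstacle is computational. All algorithms in [8], including the greedy ones, start by listing every preferred extension.

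We determine which discussions have short, strongly representative summaries. An *issue* is a pair of positions that cannot be held together. Issues are *independent* if every way of taking one side of each can be defended. Let $D$ be the largest number of independent issues. A framework with $m$ arguments can have $(m/D)^D$ preferred extensions, so even a small $D$ does not make enumeration cheap.

We relax SJR in two ways. The outcome may be larger than the number of seats that defines a large group, and each group may lose $\varepsilon n$ members. In return we serve all compatible groups at once. Our results are the following.

- **Characterization.** For every framework and all ballots, such an outcome exists with size bounded in terms of $D$ and $\varepsilon$ alone. For fixed $D$ the size is polynomial in $1/\varepsilon$ (Theorem 2). Every framework has an electorate that requires $2^{D/2}$ viewpoints for $\varepsilon=1/20$ (Theorem 1).
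- **Tight bounds.** For symmetric attacks, and also for admissible ballots, the worst-case size is $(1/\varepsilon)^{\Theta(D)}$ when $\varepsilon\le1/64$. Without either assumption it is $2^{2^{\Theta(D)}}$ for $\varepsilon=1/20$.
- **No enumeration.** For symmetric frameworks with a given bound $D$, randomized algorithms find such an outcome in time $(1/\varepsilon)^{O(D)}\mathrm{poly}(n,m)$, and an exact JR outcome in time $k^{O(D)}\mathrm{poly}(n,m)$ for $k\ge2$ (Theorems 8 and 11). General frameworks need an acceptance oracle and have a larger exponent.
- **Optimality.** Under Gap-ETH and for large fixed $k$, JR cannot be achieved in time $2^{o(D)}\cdot\mathrm{poly}$. This holds on *every* sequence of frameworks that can be constructed, together with their issues, in time $2^{o(D)}$ (Theorem 12).

### Related Work

JR and its strong form originate with Aziz et al. [5]. Ai and Tao [1] study the complexity of a related strong axiom for explicitly listed candidates. Fish et al. [15] select statements from an implicit universe by oracle queries, and their sampling guarantees assume bounded VC dimension. The rule in Theorem 11 follows their greedy process and that of Chen et al. [9].

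Our main theorem is a one-sided relative of Haussler's packing theorem [18]. That theorem approximates every member of a set system of VC dimension $d$ by one of $(1/\varepsilon)^{O(d)}$ members. It does not apply here. Take an independent set $Z$ and a clique with one vertex adjacent to each subset of $Z$. This symmetric framework has $D=1$, but its preferred extensions shatter $Z$. Graph containers [21] also give one-sided covers, but containers need not be independent sets, and their number grows with the graph.

Balas and Yu [6] and Alekseev [2] bound the number of maximal independent sets in terms of induced matchings. Yolov [22] extends this to hypergraphs of bounded rank. Lemma 4 is Yolov's argument with a more economical encoding, and Lemma 5 applies a theorem of Alon et al. [3]. These counts grow with the size of the graph. Our contribution is to remove that growth, constructively, at the price of $\varepsilon n$ exceptions.

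Dvořák and Pekárek [12] find one independent set of additively near-optimal size under a weaker hypothesis than ours. The exponent of their running time depends on their parameter, and they do not obtain a cover of all independent sets.

## 2 Preliminaries

**Argumentation.** An argumentation framework (AF) is a finite directed graph $F=(\mathit{Arg},\mathit{Att})$ with $m=|\mathit{Arg}|$. A set of arguments is *conflict-free* if it contains no attack. It is *admissible* if it also attacks each of its attackers. The maximal admissible sets are the *preferred extensions*, or viewpoints, and form the set $\mathit{prf}(F)$. If the attack relation is symmetric, every conflict-free set is admissible.

**Voting.** We use the model of [8]. An approval-based social AF (ABSAF) adds voters $N=\{1,\dots,n\}$ with nonempty ballots $A(i)\subseteq\mathit{Arg}$. An *outcome* is a set $\Omega\subseteq\mathit{prf}(F)$. Put
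$$\mathit{rep}_i(\pi)=\frac{|\pi\cap A(i)|}{|A(i)|},\qquad \mathit{rep}_i(\Omega)=\max_{\pi\in\Omega}\mathit{rep}_i(\pi).$$
Voter $i$ is *1-represented* if this value is $1$. A group is *1-representable* if one viewpoint 1-represents all its members.

An outcome with at most $k$ viewpoints satisfies *JR* if it 1-represents some member of every 1-representable group of size at least $n/k$. It satisfies *SJR* if, for every such group, one of its viewpoints 1-represents the whole group. The *Utilitarian* rule maximizes the average of $\mathit{rep}_i(\Omega)$, and *MaxCov* maximizes the number of 1-represented voters.

**Complexity theory.** Gap-ETH [10, 19] asserts that there are $\beta,c>0$ with the following property. For 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses, no randomized algorithm running in time $2^{c\nu}$ distinguishes satisfiable formulas from those in which every assignment violates at least a $\beta$ fraction of the clauses. Without the restriction on the number of clauses, this gap problem is NP-hard for some $\beta>0$ [4].

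Throughout, $0<\varepsilon\le1/2$, and constants in $O(\cdot)$ are absolute unless a parameter is declared fixed.

## 3 Independent Issues

**Definition 1.** A set of arguments is *tenable* if it lies in a preferred extension. Pairs of sets $(X_1,Y_1),\dots,(X_D,Y_D)$ are *independent issues* if

- no $X_j\cup Y_j$ is tenable, and
- every union of one side from each pair is tenable.

We write $D(F)$ for the largest number of independent issues. The *conflict size* $h(F)$ is the least $h\ge2$ such that every minimal untenable set has at most $h$ elements.

In a symmetric AF, tenable means conflict-free. Hence $h(F)=2$, and $D(F)$ is the size of a largest induced matching among the arguments that do not attack themselves.

**Example 1.** In the Canadian electoral reform discussion of [8], a viewpoint chooses between $\{p_1,p_2\}$ and $\{f_1\}$, between $\{p_3\}$ and $\{f_2\}$, and between $\{s_1,s_2\}$ and $\{m_1\}$. These choices generate all eight preferred extensions. Thus $D(F)=3$ and $h(F)=2$.

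**Definition 2.** An outcome $\Omega$ satisfies *$\varepsilon$-SJR* if, for every 1-representable group, some $\pi'\in\Omega$ 1-represents all but at most $\varepsilon n$ of its members. It is an *$\varepsilon$-summary* if for every $\pi\in\mathit{prf}(F)$ there is $\pi'\in\Omega$ such that

- **(S1)** at most $\varepsilon n$ voters are 1-represented by $\pi$ but not by $\pi'$, and
- **(S2)** $\displaystyle\frac1n\sum_{i\in N}\frac{|A(i)\cap(\pi\setminus\pi')|}{|A(i)|}\le\varepsilon$.

Condition (S1) is $\varepsilon$-SJR. Condition (S2) also protects voters who are only partly represented, including those with inconsistent ballots.

**Example 2.** The exceptions are necessary. Take $q\ge2$ mutually attacking arguments and one isolated argument, so that $D(F)=1$. Each of the $q$ arguments has one voter, and $q$ further voters approve the isolated argument. There are $q$ maximal 1-representable groups, each a majority. Representing them all without exceptions takes $q$ viewpoints.

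We first show that many issues force long summaries.

**Theorem 1.**

(a) *Every AF with $D(F)\ge1$ has ballots for which $\frac1{20}$-SJR requires at least $2^{D(F)/2}$ viewpoints.*

(b) *For $D\ge1$ and $\varepsilon\le1/64$, there is a symmetric AF with $D(F)=D$ and admissible ballots for which $\varepsilon$-SJR requires at least $\lfloor1/(4\varepsilon)\rfloor^{D/2}$ viewpoints.*

(c) *For every $q\ge1$, there is an ABSAF with $D(F)\le2\log_2(4q)$ for which $\frac1{20}$-SJR requires at least $2^q/(2q+1)$ viewpoints.*

*Proof.* Say that a viewpoint *serves* a group if it 1-represents all but at most $\varepsilon n$ of its members. We use the entropy bound $\sum_{j\le s/10}\binom sj\le2^{s/2}$.

(a) Create one voter for each side of $D=D(F)$ independent issues. Choosing one side per issue gives $2^D$ groups, all 1-representable. A viewpoint contains at most one side of each issue, and $\varepsilon n=D/10$. It therefore serves at most $2^{D/2}$ of these groups.

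(b) Take $D$ disjoint cliques of size $q=\lfloor1/(4\varepsilon)\rfloor\ge16$, with one voter per argument. There are $q^D$ groups with one voter from each clique. Since $\varepsilon n\le D/4$, a viewpoint serves at most $2^Dq^{D/4}\le q^{D/2}$ of them.

(c) Take a set $G$ of $2q$ arguments, with one voter for each. Every $a\in G$ is attacked by a self-attacking argument $b_a$. For every $q$-set $S\subseteq G$, add a selector $s_S$ that attacks all other selectors and all $b_a$ with $a\in S$. The viewpoints are the sets $S\cup\{s_S\}$. Each serves at most $\sum_{j\le q/10}\binom qj^2\le2^q$ of the $\binom{2q}q\ge4^q/(2q+1)$ groups of size $q$. This proves the size bound.

Now consider $D\ge2$ independent issues. No side contains a selector, since the unique viewpoint containing it would contain both sides of another issue. Thus all sides lie in $G$, where tenable means having at most $q$ elements.

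Put $\lambda=\log_2(4q)$. Call an argument *heavy* if it occurs in more than $\lambda$ issues, and *light* if it occurs in between $1$ and $\lambda$ issues. Let $H$ and $L$ count these arguments. Choose one side of each issue at random. The union misses a heavy argument with probability at most $1/(4q)$ and a light one with probability at most $1/2$. Hence $q\ge H-\frac12+\frac L2$, which gives $H\le q$ and $L<2(q+1-H)$.

Each issue involves at least $q+1-H$ light arguments. So $D(q+1-H)\le\lambda L$, and $D<2\lambda$. ∎

## 4 Strong Representation

Our main result is that independent issues are the only obstruction.

**Theorem 2.** *Let $D(F)\le D$ and $h(F)\le h$, with $D\ge1$. For arbitrary ballots:*

(a) *There is an $\varepsilon$-summary of size $(h/\varepsilon)^{O(h^22^hD)}$. For symmetric $F$ this is $(1/\varepsilon)^{O(D)}$.*

(b) *There is an $\varepsilon$-summary of size $\exp\big(O(h^2D\log^3(hD/\varepsilon))\big)$.*

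*Moreover:*

(c) *If all ballots are admissible, there is an outcome of size $(1/\varepsilon)^{O(D)}$ with $\varepsilon$-SJR, whatever the value of $h(F)$.*

(d) *We always have $h(F)\le2^{D(F)+1}$.*

By Theorems 1 and 2, a class of frameworks has $\frac1{20}$-SJR outcomes of bounded size for all electorates if and only if $D(F)$ is bounded on the class. In that case every $\varepsilon$ is achievable with size polynomial in $1/\varepsilon$. Parts (b) and (d) match the doubly exponential bound of Theorem 1(c).

The proof uses only that subsets of tenable sets are tenable, so we work in that generality. A *complex* $K$ on a finite set $V$ is a nonempty family of subsets, called *faces*, that is closed under taking subsets. Maximal faces are *facets*, and minimal non-faces are *circuits*. Define $D(K)$ and $h(K)$ as in Definition 1, with faces in place of tenable sets.

Let $K[T]$ consist of the faces inside $T$. Let $g(t)$ be the largest number of facets of $K[T]$ over all $|T|\le t$. We write $X+v$ and $X-v$ for adding and removing one element.

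**Lemma 3.** *Let $(B_v)_{v\in V}$ be sets of arguments, and let $K$ consist of all $I\subseteq V$ for which $\bigcup_{v\in I}B_v$ is tenable. Then $D(K)\le D(F)$ and $h(K)\le h(F)$. If every $B_v$ is admissible, then $h(K)=2$.*

*Proof.* Taking unions turns independent issues of $K$ into independent issues of $F$. The union over a circuit contains an untenable set of at most $h(F)$ arguments. At most $h(F)$ of the sets $B_v$ cover it, so by minimality the circuit has at most $h(F)$ elements. Finally, a union of admissible sets is admissible as soon as it is conflict-free, and this is a pairwise condition. ∎

### Counting Facets

The next lemma follows Yolov [22]. We give a proof because we need the ratio $t/d$ in the base, and an algorithm.

**Lemma 4.** *Let $h(K)\le h$ and $D(K)\le D$ with $D\ge1$, and put $d=h^22^hD$. For $t\ge d$ we have $g(t)\le(\mathrm e^2t/d)^d$. Given a membership oracle, the facets of $K[T]$ with $|T|\le t$ can be listed in time $(\mathrm e^2t/d)^d\,t^{O(h)}$.*

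*Proof.* Fix linear orders on $T$ and on the circuits inside $T$. For a set $P$ of pairs, call a set *$P$-safe* if every circuit inside it contains a pair from $P$.

*Encoding.* Let $I$ be a facet of $K[T]$. We maintain a triple $(C,P,R)$, initially $(\emptyset,\emptyset,T)$. The sets $C$ and $R$ are disjoint, the pairs of $P$ are disjoint and lie in $C$, and
$$I\cap R\text{ is a maximal subset }X\subseteq R\text{ for which }C\cup X\text{ is }P\text{-safe.}\tag{1}$$

While $R\ne\emptyset$, let $v$ be its least element. If (1) holds with $R-v$ in place of $R$, we *skip* $v$, deleting it from $R$.

Otherwise $v\in I$, and there is $u\in R\setminus I$ such that $Z-v$ is $P$-safe, where $Z=C\cup(I\cap R)+u$. By (1), $Z-u$ is $P$-safe and $Z$ is not. So $Z$ contains a circuit with no pair from $P$, and every such circuit contains both $u$ and $v$. Let $\Gamma$ be the first such circuit. In a *pair step*, we add $\{u,v\}$ to $P$, add $\Gamma$ to $C$, and delete $\Gamma$ from $R$.

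After this step $C\cup(I\cap R)=Z$, which is safe for the new $P$. For any remaining $x\in R\setminus I$, the old set $C\cup(I\cap R)+x$ contained a circuit with no old pair. That circuit avoids $u$, so it does not contain the new pair either. Thus (1) persists.

Let the pair steps use $u_j,v_j,\Gamma_j$ for $j=1,\dots,\ell$. At the end, $C=\bigcup_j\Gamma_j$ is $P$-safe. The circuit $\Gamma_j$ contains the $j$-th pair and no other: earlier pairs are excluded by its choice, and later pairs are disjoint from it.

*There are few pairs.* Independently make each pair *active* with probability $1/h$. In each inactive pair, *keep* one of the two elements uniformly at random. Call $j$ *good* if its pair is active and every other pair meeting $\Gamma_j$ is inactive and meets it in its kept element. At most $h-2$ other pairs meet $\Gamma_j$, each in one element. So $j$ is good with probability at least
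$$\frac1h\Big(\frac{1-1/h}{2}\Big)^{h-2}\ge\frac1{h2^h}.$$

The pairs $(\Gamma_j-u_j,\Gamma_j-v_j)$ for good $j$ are independent issues. Indeed, a union of one side from each lies in $C$ and contains no pair of $P$, so it is a face. Hence $\ell\le M:=h2^hD$ and $|C|\le hM=d$.

*The final $(C,P)$ determines $I$.* The element $v_j$ is the smaller one in its pair, and $v_1<\dots<v_\ell$. The set $C\setminus\{u_{j+1},\dots,u_\ell\}$ contains $\Gamma_j$ and lies in the set $Z$ of the $j$-th pair step. So $\Gamma_j$ is the first circuit in it that contains no earlier pair. This determines the whole sequence of triples.

We now recover $I\cap R$ backwards, starting from $R=\emptyset$. At a skip, (1) shows that $v\in I$ exactly when $C\cup(I\cap(R-v))+v$ is $P$-safe. At a pair step, the elements of $I$ deleted from $R$ are exactly $(\Gamma\cap R)-u$.

*Counting.* There are at most $(\mathrm et/d)^d$ choices of $C$. Given $C$, the set $P$ is a minimal set of pairs making $C$ safe. To generate it, repeatedly take the first circuit in $C$ that contains no chosen pair, and branch over its at most $h^2$ pairs. The depth is at most $M$, so there are at most $h^{2M}\le\mathrm e^d$ choices of $P$.

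For the algorithm, find the circuits by testing all sets of size at most $h$. Then decode every candidate $(C,P)$ and retain the results that are facets. ∎

A second bound has a better dependence on $h$.

**Lemma 5.** *If $h(K)\le h$ and $D(K)\le D$ with $D\ge1$, then $\ln g(t)=O(h^2D\ln^2t)$ for $t\ge2$.*

*Proof.* Alon et al. [3] prove the following. Suppose a class of partial $\{0,1\}$-valued functions on a finite set $\mathcal X$ shatters no set of more than $D$ points. Then there are $|\mathcal X|^{O(D\log|\mathcal X|)}$ total functions such that each member of the class is extended by one of them.

Let $\mathcal X$ be the set of ordered partitions $(X,Y)$ of circuits of $K[T]$ into two nonempty parts. Then $|\mathcal X|\le(2t+1)^h$. A facet $I$ defines the partial function that is $0$ when $X\subseteq I$ and $1$ when $Y\subseteq I$. A shattered set consists of independent issues, so it has at most $D$ points.

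For distinct facets $I,I'$, take a circuit $\Gamma\subseteq I\cup I'$. Their functions disagree at $(\Gamma\cap I,\Gamma\setminus I)$, so they have no common extension. The bound follows. ∎

### Covering Faces

Let $p$ be a probability distribution on $V$. An *$\varepsilon$-cover* is a family of faces such that every face $I$ has a member $J$ with $p(I\setminus J)\le\varepsilon$. We will build small covers from the assumption that, for some integer $d\ge1$,
$$\ln g(t)\le2\sqrt{dt}\qquad\text{for all }t\ge d.\tag{2}$$
Put $\Delta(s)=8(d/s)^{1/4}$.

Samples need not estimate the weight of every face correctly. The next lemma shows that they do not overestimate the *optimum* by much.

**Lemma 6.** *Assume (2). Let $w:V\to[0,1]$, let $s\ge d$, and draw $x_1,\dots,x_s$ independently from $p$. Then*
$$\mathbb E\max_{J\in K}\frac1s\sum_{i:\,x_i\in J}w(x_i)\le\max_{J\in K}\sum_{v\in J}p(v)w(v)+\Delta(s).$$

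*Proof.* Denote the left side by $\Phi(s)$ and put $f_J=w\mathbf 1_J$. Draw $2s$ points, and swap $x_i$ with $x_{s+i}$ according to independent uniform signs $\sigma_i$. This leaves the distribution unchanged. The average of $f_J$ over the first half becomes its average over all $2s$ points plus
$$\frac1{2s}\sum_{i=1}^s\sigma_i\big(f_J(x_i)-f_J(x_{s+i})\big).$$

Condition on the $2s$ points. Since $w\ge0$, it suffices to maximize over the at most $g(2s)$ facets on these points. Massart's lemma [20] states that $\mathbb E\max_{a\in\mathcal A}\sum_i\sigma_ia_i\le\sqrt{2s\ln|\mathcal A|}$ for finite $\mathcal A\subseteq[-1,1]^s$. Therefore
$$\Phi(s)\le\Phi(2s)+\sqrt{\frac{\ln g(2s)}{2s}}\le\Phi(2s)+(2d/s)^{1/4}.$$

Iterate this inequality. The errors sum to at most $\Delta(s)$. As $K$ is finite, $\Phi(2^js)$ tends to the maximum on the right side of the claim. ∎

**Proposition 7.** *Assume (2) and $h(K)\le h$. There are integers $d\le r\le t\le d(h/\varepsilon)^{O(1)}$ such that every distribution $p$ has an $\varepsilon$-cover of size at most $2L$, where $L=g(t)(\mathrm er/d)^d$.*

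*Proof.* We identify a class of faces that nearly contains all others. We then show that one short random list approximates any given face of this class with probability at least $1/2$. Set
$$\gamma=\frac\varepsilon4,\quad\theta=\frac{\varepsilon^2}{208h},\quad z=\Big\lceil d\Big(\frac8\theta\Big)^4\Big\rceil,\quad r=\Big\lceil\frac{hz}\theta\Big\rceil,\quad t=\Big\lceil d\Big(\frac{32r}{\gamma d}\Big)^4\Big\rceil.$$
Then $\Delta(z)\le\theta$, $hz/r\le\theta$ and $\Delta(t)\le\gamma d/(4r)$.

*Step 1: stable faces.* Call a face $I$ *stable* if $\gamma\,p(J\setminus I)\le p(I\setminus J)$ for every face $J$.

Given any face $I_0$, choose a face $I$ maximizing $p(I\cap I_0)+\gamma\,p(I\setminus I_0)$. Comparison with $I_0$ gives $p(I_0\setminus I)\le\gamma$. Comparison with an arbitrary $J$ shows that $I$ is stable, because every element is weighted by a factor between $\gamma$ and $1$. So every face lies in a stable face, up to mass $\gamma$.

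For stable $I$, put $w=1$ on $I$ and $w=\gamma$ elsewhere. Then $I$ is a face of maximum weight, and Lemma 6 gives, for $s\ge d$,
$$\mathbb E\max_{J\in K}\frac{|\{i\le s:x_i\in J\cap I\}|+\gamma\,|\{i\le s:x_i\in J\setminus I\}|}{s}\le p(I)+\Delta(s).\tag{3}$$

*Step 2: the random list.* Draw $y_1,\dots,y_t,x_1,\dots,x_z$ independently from $p$. Put $T=\{y_1,\dots,y_t\}$ and $T_0=\{y_1,\dots,y_r\}$. A *seed* is a set obtained from $J\cap T_0$ by deleting at most $d$ elements, where $J$ is a facet of $K[T]$. There are at most $L$ seeds. Process each seed $R$ as follows.

1. Start with $W=R$. For $j=1,\dots,z$, *accept* $x_j$ and add it to $W$ if $W+x_j$ is a face. Otherwise *reject* it.
2. Let $Q=\{v\in V:W+v\in K\}$.
3. Give each $v\in Q$ the residual weight $p(v)$. While the current set is not a face, take a circuit inside it. Subtract the least residual weight in that circuit from all its elements, and delete one element whose residual weight is zero. Put the resulting face on the list.

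Item 3 is the local-ratio method [7]. It deletes mass at most $h\,p(Q\setminus I)$ for every face $I$. To see this, note that each round subtracts some amount $\rho$ from at most $h$ elements, at least one of which lies in $Q\setminus I$. So the amounts $\rho$ sum to at most $p(Q\setminus I)$.

Fix a stable face $I$ for Steps 3 to 5.

*Step 3: $I\cap T_0$ is probably a seed.* Choose a facet $J^*\supseteq I\cap T$ of $K[T]$ as a function of the set $T$. By exchangeability, $\Pr[y_i\in J^*\setminus I]$ does not depend on $i$. By (3) it is at most $\Delta(t)/\gamma\le d/(4r)$. Hence the expected size of $(J^*\setminus I)\cap T_0$ is at most $d/4$. By Markov's inequality, $I\cap T_0$ is a seed with probability at least $3/4$.

We now analyze the processing of $R=I\cap T_0$, without conditioning on it being a seed.

*Step 4: $Q$ contains most of $I$.* We use a leave-one-out argument, as in [17]. Draw one more point $y_0$. Run item 1 from $R^+=I\cap\{y_0,\dots,y_r\}$, obtaining $W^+$.

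For each rejected $x_j$, fix a circuit that witnesses the rejection. For each element of $R^+$ in one of these circuits, mark one index $i\in\{0,\dots,r\}$ at which it was drawn. At most $hz$ indices are marked.

Suppose we omit an unmarked index $i$ and rerun item 1. By induction on $j$, all decisions are unchanged. Accepted elements are still accepted because the current set is no larger. Rejected elements are still rejected because their witnesses are present. The resulting face $W^{(i)}$ therefore lies in $W^+$. If $y_i\in I$, then $W^{(i)}+y_i\subseteq W^+$ is a face.

So at most $hz$ indices $i$ satisfy both $y_i\in I$ and $W^{(i)}+y_i\notin K$. All $r+1$ indices are equally likely to do so. For $i=0$ this probability is $\mathbb E\,p(I\setminus Q)$. Thus
$$\mathbb E\,p(I\setminus Q)\le\frac{hz}{r+1}\le\theta.$$

*Step 5: $Q$ contains little else.* Let $Q_j$ be the set of elements that would be accepted just before $x_j$ is examined. Then $Q\subseteq Q_j$, and $x_j$ is independent of $Q_j$. All accepted points lie in the face $W$. Applying (3) to $x_1,\dots,x_z$ gives
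$$\mathbb E\big[p(Q\cap I)+\gamma\,p(Q\setminus I)\big]\le\frac1z\sum_{j=1}^z\mathbb E\big[p(Q_j\cap I)+\gamma\,p(Q_j\setminus I)\big]\le p(I)+\theta.$$
With Step 4, this yields $\mathbb E\,p(Q\setminus I)\le2\theta/\gamma$.

Let $I'$ be the face produced by item 3. Its symmetric difference with $I$ satisfies
$$\mathbb E\,p(I\triangle I')\le\mathbb E\,p(I\setminus Q)+(h+1)\,\mathbb E\,p(Q\setminus I)\le\frac{13h\theta}\varepsilon=\frac\varepsilon{16}.$$
Markov's inequality and Step 3 now give the key property:

> For each stable $I$, with probability at least $1/2$ the list contains a face $I'$ with $p(I\triangle I')\le\varepsilon/4$.

*Step 6: packing.* Let $\mathcal P$ be a maximal family of stable faces at pairwise distance $p(I\triangle J)>\varepsilon/2$. A listed face is within $\varepsilon/4$ of at most one member of $\mathcal P$. Taking expectations gives $|\mathcal P|/2\le L$.

Every stable face is within $\varepsilon/2$ of a member of $\mathcal P$. By Step 1, $\mathcal P$ is a $(3\varepsilon/4)$-cover. ∎

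*Proof of Theorem 2.* For (a) and (b), let $V$ be the disjoint union of $N$ and $\mathit{Arg}$. Put $B_i=A(i)$ for voters and $B_a=\{a\}$ for arguments, and let $K$ be as in Lemma 3. Define a distribution by
$$p(i)=\frac1{2n},\qquad p(a)=\frac1{2n}\sum_{i:\,a\in A(i)}\frac1{|A(i)|}.$$

Take an $(\varepsilon/2)$-cover. For each member $J$, extend $\bigcup_{v\in J}B_v$ to a preferred extension. These extensions form an $\varepsilon$-summary. Indeed, a viewpoint $\pi$ defines the face $\{v:B_v\subseteq\pi\}$, and some member of the cover misses at most $\varepsilon/2$ of its mass. The missed voters give (S1), and the missed arguments give (S2).

For (a), take $d=h^22^hD$. Lemma 4 and the inequality $2+\ln x\le2\sqrt x$ imply (2). Proposition 7 gives size at most $2(\mathrm e^2t/d)^d(\mathrm er/d)^d=(h/\varepsilon)^{O(d)}$.

For (b), Lemma 5 gives $\ln g(t)\le B\ln^2t$ with $2\le B=O(h^2D)$. The function $\ln^2t/\sqrt t$ decreases for $t\ge\mathrm e^4$, so (2) holds with some $d=O(B\ln^2B)$. Then
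$$\ln(2L)=O\big(B\ln^2t+d\ln(h/\varepsilon)\big)=O\big(h^2D\ln^3(hD/\varepsilon)\big).$$

For (c), take $V=N$ with the uniform distribution. Lemma 3 gives $h(K)=2$, and we argue as in (a).

For (d), put $D_0=D(F)$. Suppose a minimal untenable set has at least $2^{D_0+1}$ elements. Label its elements by strings in $\{0,1\}^{D_0+1}$, using every string. Let $X_j$ and $Y_j$ consist of the elements whose $j$-th bit is $0$ and $1$, respectively. Any choice of sides omits the elements labelled by the opposite string, so its union is tenable. These are $D_0+1$ independent issues, a contradiction. ∎

## 5 Optimizing Representation

The proof above lists facets only on a small sample, so it yields a fast algorithm. In general we use an oracle for tenability. This is an NP query of the kind that argumentation solvers answer. Without an oracle, the task is NP-hard even for one voter [8].

**Theorem 8.** *Given an ABSAF, bounds $D\ge\max\{1,D(F)\}$ and $h\ge h(F)$, and a tenability oracle, an $\varepsilon$-summary can be computed with probability at least $0.99$ in time*
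$$(h/\varepsilon)^{O(h^22^hD)}\,\mathrm{poly}(n,m).$$
*Its size is at most $(h/\varepsilon)^{O(h^22^hD)}$. No oracle is needed in the following two cases, and the time is $(1/\varepsilon)^{O(D)}\mathrm{poly}(n,m)$ in both.*

- *$F$ is symmetric.*
- *All ballots are admissible, only $\varepsilon$-SJR is required, and admissible sets may be returned in place of preferred extensions.*

*Proof.* Let $d=h^22^hD$, and replace $L$ in Proposition 7 by its upper bound from Lemma 4. Generate $\lceil\log_2(200L)\rceil$ independent random lists and take their union. Since $|\mathcal P|\le2L$, with probability at least $0.99$ every member of $\mathcal P$ is within $\varepsilon/4$ of a listed face. The union is then an $\varepsilon$-cover.

Lemma 4 generates the seeds. Its factor $t^{O(h)}$ is at most $(h/\varepsilon)^{O(d)}$, because $h\log d=O(d)$. Processing one seed takes $\mathrm{poly}(z,|V|)$ time and oracle calls. Apply this to the complexes and accuracies in the proof of Theorem 2. A tenable set is extended to a preferred extension by greedily adding arguments while it stays tenable.

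In both special cases, the complex has $h(K)=2$ and testing a face amounts to testing conflict-freeness. In the second case we return the unions of ballots, which are admissible. ∎

A summary can replace $\mathit{prf}(F)$ as the candidate set for two of the main rules of [8].

**Corollary 9.** *For symmetric $F$ with a given bound $D\ge\max\{1,D(F)\}$, the optimal Utilitarian value for $k$ viewpoints can be attained up to additive error $\varepsilon$, and the optimal MaxCov value up to $\varepsilon n$. The algorithm is randomized and takes time $(k/\varepsilon)^{O(kD)}\mathrm{poly}(n,m)$.*

*Proof.* Compute an $(\varepsilon/k)$-summary and try all its subsets of size at most $k$. Replace each viewpoint of an optimal outcome by its counterpart in the summary. By (S2), this lowers the average representation by at most $\varepsilon$. By (S1), at most $\varepsilon n$ voters cease to be 1-represented. ∎

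The additive error is needed for such a running time, unless FPT $=$ W[1].

**Proposition 10.** *Exact Utilitarian and MaxCov are W[1]-hard with parameter $D$, even for symmetric frameworks, singleton ballots and $k=1$.*

*Proof.* It is W[1]-hard in $D$ to decide whether a graph partitioned into $D$ cliques has an independent set of size $D$ [14]. View the graph as a symmetric AF with one voter per vertex. It has no induced matching with more than $D$ edges. For $k=1$, both rules return a maximum independent set. ∎

For $k=1$ the greedy rules of [8] coincide with the exact ones, so the proposition applies to them too.

## 6 Justified Representation

Although the rules that guarantee JR in [8] are W[1]-hard in $D$, the axiom itself can be achieved exactly. We can also protect groups that agree only in part.

**Theorem 11.** *Put $\delta=\varepsilon/(2k(k+1))$. From a $\delta$-summary, one can compute in polynomial time an outcome $\Omega$ with at most $k$ viewpoints such that:*

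(a) *$\Omega$ satisfies JR.*

(b) *If $|N'|\ge n/k$ and some viewpoint $\pi$ has $\mathit{rep}_i(\pi)\ge\alpha$ for all $i\in N'$, then $\mathit{rep}_i(\Omega)\ge\alpha-\varepsilon$ for some $i\in N'$.*

*For (a), a list with $\delta$-SJR suffices. Hence, in both oracle-free cases of Theorem 8 and for $k\ge2$, JR can be achieved in randomized time $k^{O(D)}\mathrm{poly}(n,m)$.*

*Proof.* Put $q=\lfloor n/(k+1)\rfloor+1$. While at least $q$ voters are unassigned, choose a listed viewpoint and $q$ unassigned voters so as to maximize the least representation among them. Add the viewpoint to $\Omega$ and assign these voters to it. Sorting the voters for each viewpoint finds this choice. There are at most $k$ rounds.

Let $N'$, $\pi$ and $\alpha$ be as in (b), and let $\pi'$ be the counterpart of $\pi$. By (S2) and Markov's inequality, at most $\delta n/\varepsilon$ voters lose more than $\varepsilon$ when $\pi$ is replaced by $\pi'$. Since
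$$\frac nk-\frac{\delta n}\varepsilon>\frac n{k+1},$$
there is a set $N''\subseteq N'$ of $q$ voters with $\mathit{rep}_i(\pi')\ge\alpha-\varepsilon$.

Some member of $N''$ is eventually assigned. In the first round in which this happens, the choice $(\pi',N'')$ was available. So that member has representation at least $\alpha-\varepsilon$.

For (a), take $\alpha=1$ and use (S1) to choose $N''$ with $\mathit{rep}_i(\pi')=1$. The running time follows with $\varepsilon=1/2$. ∎

For symmetric frameworks and fixed $k$, JR is therefore achievable in randomized polynomial time whenever we are given a bound $D=O(\log m)$. We now show that independent issues cause exponential difficulty regardless of the rest of the framework. The reduction uses the covering idea of Feige and Kilian [13].

**Theorem 12.** *For every sufficiently large fixed $k$:*

(a) *Finding a JR outcome is NP-hard, even if the framework consists of disjoint mutual attacks and all ballots are admissible.*

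(b) *Assume Gap-ETH. Let $F_1,F_2,\dots$ be any frameworks such that $F_D$ and $D$ independent issues of $F_D$ can be constructed in time $2^{o(D)}$. No randomized algorithm finds JR outcomes for all ballots over $F_D$ in time $2^{o(D)}\mathrm{poly}(n,m)$.*

*If Gap-ETH also holds for circuits, then in (b) it suffices that $F_D$ has size $2^{o(D)}$ and $D(F_D)\ge D$.*

*Proof.* Let $\varphi$ be an instance of the gap problem from Section 2, with $\mu$ clauses and gap $\beta$. We may assume that every variable occurs.

Build the standard 3-colouring graph $G$ for $\varphi$ (cf. [16]). It has a triangle $\{\mathit{true},\mathit{false},\mathit{base}\}$ and a triangle $\{x,\neg x,\mathit{base}\}$ for each variable. For a clause $\ell_1\vee\ell_2\vee\ell_3$, it has triangles $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$ and the edges $\ell_1a_1$, $\ell_2a_2$, $a_3b_1$, $\ell_3b_2$, $b_3\mathit{false}$ and $b_3\mathit{base}$.

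For each clause, list 15 vertices, with repetitions if needed: the first triangle, the six literal vertices of its variables, and its six gadget vertices. Let $\Lambda$ be the concatenation of these lists.

If $\varphi$ is satisfiable, then $G$ is 3-colourable. Conversely, a proper partial 3-colouring defines an assignment that satisfies every clause whose list is fully coloured. So for a negative instance, every proper partial colouring colours at most a $1-\beta/15$ fraction of the entries of $\Lambda$.

Put $s=\lfloor\log_3(k/2)\rfloor$, so that $2\cdot3^s\le k<6\cdot3^s$. Take $k$ large enough that $6(1-\beta/15)^s<1/2$. We use $3s|V(G)|=O(\mu)$ independent issues $(X_{jvc},Y_{jvc})$, indexed by $j\le s$, $v\in V(G)$ and $c\in\mathbb Z_3$. Define
$$B_j(v,c)=X_{jvc}\cup\bigcup_{c'\ne c}Y_{jvc'}\cup\bigcup_{u:\,uv\in E(G)}Y_{juc}.$$
There is one voter for each tuple $((v_1,c_1),\dots,(v_s,c_s))\in(\Lambda\times\mathbb Z_3)^s$. This voter approves $\bigcup_jB_j(v_j,c_j)$. Thus $n=(45\mu)^s$ is polynomial.

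Suppose $G$ has a proper colouring $f$. For $a\in\mathbb Z_3^s$, let $N_a$ be the voters with $c_j=f(v_j)+a_j$ for all $j$. These groups partition $N$, and each has size $n/3^s\ge2n/k$. Each is 1-representable: choose the side $X_{jvc}$ when $c=f(v)+a_j$, and the side $Y_{jvc}$ otherwise. A JR outcome leaves fewer than $n/k$ members of each $N_a$ without 1-representation. It therefore 1-represents more than $n/2$ voters.

Now suppose the instance is negative. For any tenable $\pi$ and any $j$, the pairs $(v,c)$ with $B_j(v,c)\subseteq\pi$ form a proper partial colouring. Otherwise $\pi$ would contain both sides of an issue. So any $k$ viewpoints together 1-represent at most
$$k\Big(\frac{1-\beta/15}3\Big)^sn<\frac n2$$
voters.

Counting the 1-represented voters of a JR outcome thus decides the gap problem. Part (a) follows by taking the issues to be disjoint mutual attacks. In (b) we have $\mu=O(\nu)$, so $D=O(\nu)$ issues suffice, and the assumed algorithm would solve the gap problem in time $2^{o(\nu)}$. For circuits, the framework and its issues can be hard-wired. ∎

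## 7 Conclusion

**Summary.** A class of discussions has approximately strongly representative outcomes of bounded size, for all electorates, exactly when its number of independent issues is bounded. For symmetric frameworks, the same parameter determines the worst-case size $(1/\varepsilon)^{\Theta(D)}$ for small $\varepsilon$. Under Gap-ETH, it also determines the cost $2^{\Theta(D)}$ of justified representation for large fixed $k$.

**Scope.** The proofs in Section 4 apply to any notion of consistency that is preserved under taking subsets. For $\varepsilon$-SJR they only involve issues between groups of actual voters, of which there may be far fewer than $D(F)$.

The upper bounds concern ordinary representation. The core-representation of [8] agrees with it on tenable ballots, but for other ballots no bound in terms of $D$ and $\varepsilon$ exists. To see this, take a single clique with one argument for each $q$-subset of $2q$ voters, approved by exactly those voters. Then $D=1$, but the count in Theorem 1(c) applies.

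**Future Work.** We do not know whether the factor $2^h$ in Theorem 2(a) can be replaced by a polynomial in $h$. Theorem 2(b) achieves this only with a quasipolynomial dependence on $1/\varepsilon$. It also remains open whether the algorithms can be derandomized, and whether time $k^{\Omega(D)}$ is necessary for JR as $k$ grows.
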